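# When Is Shaping Necessary? Sharp Drift Thresholds in a Teacher–Student Model of Compositional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Some tasks are learned with shaping and apparently never without it. We prove that this happens for every learning rule in a teacher–student model whose rules drift. Tasks come from a fixed finite library of linear compositions of Gaussian perceptrons with known coefficients. Episodes have length $1$ or $T$, and reward requires every choice to be correct. The input dimension $N$ tends to infinity first, and $T$ is large. For any target not already determined by the one-step tasks, we find the critical drift rate up to a factor $1+o(1)$. Below it, a greedy curriculum and a Hebbian learner master the target in $O(N)$ episodes. Above it, no learner and no adaptive curriculum earns an appreciable reward for $e^{\Omega(N)}$ episodes. Direct training tolerates drift of order $T^3 2^{-T}$, whereas a mastered task can be retained up to order $T^{-2}$ and no further. Between these scales, a temporary shaping phase is both necessary and sufficient. No such lasting advantage exists when labels replace rewards. For Boolean compositions, including recursive trees, we determine the exponential order of the threshold.

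## 1 Introduction

Shaping teaches a difficult task through easier ones. Trainers use it because an animal placed directly in the final task may show no progress at all. A theory of shaping should say when this failure is unavoidable and which intermediate tasks prevent it.

Lee, Sarao Mannelli and Saxe (2024) introduced a tractable model for these questions. It composes perceptron primitives and gives reward only when all $T$ choices of an episode are correct. For one policy-gradient rule, they derived approximate learning times with and without pre-training on the primitives. Their simulations also show pre-training succeeding at noise levels where direct training fails. It remained open whether such failures belong to the task or to the learning rule, and which curriculum is best.

A sufficiently capable learner could protect its memory from noise in its weights. We therefore place the noise in the teacher, whose primitives slowly drift. Drift erodes knowledge at a fixed rate, while rewards replenish it at a rate that depends on what the learner already knows. We show that this feedback traps even a learner with unlimited memory and computation, and we locate the trap.

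### Main contributions

Throughout, the library is fixed and its coefficients are known to the learner. We take $N\to\infty$ first, and the threshold results require large $T$.

- For any library of linear compositions, we give the **sharp drift threshold over all learners and all adaptive curricula**. A greedy curriculum attains it (Theorem 1).
- We determine the order of the drift at which a task can be retained (Theorem 2). This gives an exponentially wide range of drift rates in which shaping is necessary and sufficient.
- For Boolean compositions, we find the exponential order of the threshold, without an efficient algorithm (Theorem 3).
- We derive the exact gain from primitives pre-training and optimal orders for weighted and correlated primitives (Section 4).
- We prove that the advantage of any pre-training fades when the correct choices are revealed (Theorem 4).

### Related Work

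The **RL perceptron** is due to Patel et al. (2023). They derived its dynamics, found suboptimal fixed points of its update rule, and optimised schedules of episode length. We use the compositional version of Lee et al. (2024). Both papers analyse particular learning rules.

**Curricula with outcome rewards** now have several guarantees (Barzilai et al., 2026; Rajaraman et al., 2026), and Mousavi-Hosseini and Erdogdu (2026) study the barrier set by a weak initial policy. Closest to our greedy rule is Chen et al. (2026). For gradient flow in a discrete selector model, they show that greedy peeling of a task family gives the optimal time up to constants. Their lower bound uses a bottleneck related to leap complexity (Abbe et al., 2023), and our choice of bottleneck follows the same combinatorial pattern. These works concern the cost of learning a fixed target. We prove a sharp transition beyond which every algorithm fails for an exponentially long time.

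**Drifting concepts** have long been studied with labelled data (Biehl and Schwarze, 1993; Helmbold and Long, 1994; Straat et al., 2020). Traps in which ignorance suppresses the flow of information appear in low-dimensional economic models (Keller and Rady, 1999; Fajgelbaum et al., 2017). Among our tools, Lemma 1 is a version of the dimension reduction of De, Mossel and Neeman (2021), and our Hebbian weights follow Kinouchi and Caticha (1992).

## 2 Drifting Primitives and Task Libraries

**Primitives.** The $K$ primitives at episode $n$ are the rows of $W_n\in\mathbb R^{K\times N}$. They follow the stationary process
$$W_{n+1}=e^{-\gamma/N}W_n+\sqrt{1-e^{-2\gamma/N}}\;\Xi_n ,$$
where $W_0$ and the $\Xi_n$ have independent standard Gaussian entries. We call $\gamma>0$ the *drift*. Inner products and the norm $|\cdot|$ of matrices are Frobenius.

**Tasks.** A task $a$ is a $K\times K$ matrix $A_a$ with $|A_a|=1$. At each step the learner sees a fresh standard Gaussian input $x\in\mathbb R^{K\times N}$. The correct choice is
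$$\operatorname{sign}\langle w,x\rangle,\qquad w=A_aW_n/\sqrt N .$$
The only feedback is one bit per episode, which says whether all choices were correct. Primitive $k$ of Lee et al. is $A=e_ke_k^\top$. Their compositional task with unit context $V^*$ is $A=\operatorname{diag}(V^*)$.

A *library* is a finite set of tasks, each either *long* ($T$ steps per episode) or *short* (one step). One long task is the *target*. The library stays fixed as $T$ and $N$ vary.

**Learners and curricula.** A curriculum chooses each episode's task from the observed history. A learner makes its choices from that history and the inputs of the current episode. Both may be randomised and computationally unbounded, and both know the library and $\gamma$. Neither observes $W$. The *reward probability* of a task is the chance that the learner's current policy for it would be rewarded, given the teacher and the past.

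**Outcomes.** *With overwhelming probability* (w.o.p.) means with probability at least $1-e^{-c'N}$ for large $N$. The constant $c'>0$ may depend on all other parameters, but not on the learner.

- The target is *mastered by episode $n_0$* if, w.o.p., at every episode from $n_0$ to $e^{c'N}$ only the target is presented and its reward probability is at least $0.9$.
- The learner is *trapped* if, w.o.p., the target's reward probability is at most $e^{-\kappa T}$ at every episode up to $e^{c'N}$.

The positive constants $\kappa,c,C$ depend only on the library and on the parameter $\varepsilon$ of each theorem.

## 3 Thresholds of Different Curricula

### 3.1 One stage

Mastering a task reveals $s^\top W$ for every $s$ in the row space of its matrix. We therefore describe knowledge by a subspace $S\subseteq\mathbb R^K$, with orthogonal projection $P$ and $P^\perp=I-P$. For a task $a$, put
$$q=|A_aP|^2,\qquad D=P^\perp A_a^\top A_aP^\perp .$$
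Here $q$ is the fraction of the task's variance that $S$ explains. We say that $S$ *resolves* $a$ if $q=1$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $g\sim\mathcal N(0,1)$. For $q<1$ define $s=\sqrt{q/(1-q)}$ and
$$p(q)=1-\frac{\arccos\sqrt q}{\pi}=\mathbb E\,\Phi(s|g|),\qquad J(q)=\mathbb E\frac{\varphi(sg)^2}{\Phi(s|g|)},\qquad \sigma=\frac{J(q)\operatorname{tr}D^2}{(1-q)\,p(q)} .$$
The *critical drift* of a long unresolved task is
$$\gamma_c(a\mid S)=\frac{T\sigma}{2}\min_{0<\delta\le 1-q}\frac{p(q+\delta)^T}{\delta}. \tag{1}$$

A heuristic explains this formula. If the learner has explained a further fraction $\delta$ of the variance, we expect
$$\frac{d\delta}{dz}\approx T\sigma\,p(q+\delta)^T-2\gamma\delta,\qquad z=n/N .$$
Above $\gamma_c$, this flow stops at a fixed point with exponentially small reward. The main difficulty is to prove that no use of failures, exploration, memory or task switching does better.

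We have $p'\ge1/\pi$. Expanding $\log p(q+\delta)$ shows that the minimiser in (1) has order $T^{-2}$ for $q=0$ and order $T^{-1}$ for $q>0$. It also gives
$$\gamma_c\sim\begin{cases}\gamma_1\operatorname{tr}D^2, & q=0,\\[4pt] \dfrac{e\,\sigma\,T^2\,p(q)^{T-1}}{4\pi\sqrt{q(1-q)}}, & q>0,\end{cases}\qquad\text{where }\ \gamma_1=\frac{e^2}{\pi^3}\,T^3\,2^{-T}. \tag{2}$$

### 3.2 The optimal curriculum

Let $S_0$ be the sum of the row spaces of the short tasks. A *path* is a sequence of tasks $a_1,\dots,a_L$, with $S_j=S_{j-1}+\operatorname{row}(A_{a_j})$, such that $S_{j-1}$ resolves neither $a_j$ nor the target and $S_L$ resolves the target. Its *bottleneck* is $\min_j\gamma_c(a_j\mid S_{j-1})$.

The *greedy path* always takes the unresolved task with the largest $\gamma_c$. Let $\Gamma$ be its bottleneck.

**Theorem 1 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$ and a library whose target is not resolved by $S_0$. The following hold for all sufficiently large $T$.*

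*(a) If a path has bottleneck $\Gamma'$ and $\gamma\le(1-\varepsilon)\Gamma'$, then an explicit Hebbian learner masters the target by episode $CN\log T/\Gamma'$. It trains on the short tasks and then along the path, with rehearsal of earlier tasks. In particular, this applies to the greedy path with $\Gamma'=\Gamma$.*

*(b) If $\gamma\ge(1+\varepsilon)\Gamma$, then every learner is trapped under every curriculum.*

Part (b) is proved in Appendix A and part (a) in Appendix B. For part (b), we bound the information that the history carries about a very noisy copy of the teacher. This quantity isolates the part of the learner's knowledge that helps prediction, and so gives the exact constant. Few rewards then imply little overlap with the teacher, which in turn implies few rewards.

### 3.3 Retention

**Theorem 2.** *There are $c_1,c_2>0$, depending only on $K$, such that the following hold for every target and every $T\ge1$.*

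*(a) Suppose $\gamma\le c_1/T^2$ and the target may also be presented with episode lengths $1,2,4,\dots$ up to $T$. Then it can be mastered by episode $CN\log(2T)$.*

*(b) For any $\gamma$, any curriculum with one bit of feedback per episode, and any learner, even one that is told $W_0$, w.o.p. the target's reward probability is at most $\exp(-c_2T\sqrt{\min(\gamma,1)})$ at all episodes from $N$ to $e^{c'N}$.*

Apply Theorem 1 to the library containing only the target $A$, and let $\gamma_{\rm dir}=|A^\top A|^2\gamma_1$. For large $T$ there are three regimes.

| Drift | Outcome |
|---|---|
| $\gamma\le(1-\varepsilon)\gamma_{\rm dir}$ | Direct training suffices. |
| $(1+\varepsilon)\gamma_{\rm dir}\le\gamma\le c_1T^{-2}$ | Direct training traps every learner. Temporary shaping gives lasting mastery. |
| $\gamma\ge CT^{-2}$ | Mastery is impossible, even with shaping. |

### 3.4 Boolean and recursive composition

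Put $h=xW_n^\top/\sqrt N\in\mathbb R^{K\times K}$, so that a linear task has correct choice $\operatorname{sign}\langle A,h\rangle$. Now let the correct choice be $\Psi_a(h)$, an arbitrary Boolean function of finitely many such signs. This covers logical rules and trees of gates.

For a standard Gaussian $h$, define
$$p_a(S)=\mathbb E\max_{y=\pm1}\mathbb P(\Psi_a(h)=y\mid hP).$$
There is a smallest subspace $S$ with $p_a(S)=1$ (Appendix C), and it takes the place of the row space. The greedy path now takes the unresolved task with the largest $p_a(S)$. Let $p_*$ be the smallest value it meets.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and such a library whose target is not resolved by $S_0$. Let $T$ be sufficiently large. If $\gamma\le(p_*-\varepsilon)^T$, some learner masters the target along the greedy path in $O(N)$ episodes, with a constant depending on $T$. If $\gamma\ge(p_*+\varepsilon)^T$, every learner is trapped under every curriculum.*

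## 4 Curriculum Effects

The following consequences come from evaluating the greedy path.

**Primitives pre-training.** Take the setting of Lee et al., with all tasks long, $K\ge2$ and all $V_k^*\ne0$. By (2), vanilla training has threshold asymptotic to $\gamma_1\sum_kV_k^{*4}$.

Each primitive has critical drift asymptotic to $\gamma_1$, and no task has a larger one at $S=\{0\}$. Primitives pre-training therefore attains the optimal threshold $\gamma_1$. It multiplies the tolerable drift by $1/\sum_kV_k^{*4}$, which equals $K$ for a uniform context. Between the two thresholds, pre-training succeeds and every directly trained learner is trapped.

**Add the weakest component first.** Suppose primitive 1 is available as a short task, and the library contains the normalised restriction of $V^*$ to every nonempty subset of primitives. The unresolved task with the largest $q$ combines all known primitives with the weakest unknown one. If $|V_2^*|\le\dots\le|V_K^*|$, then
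$$\Gamma=p(q_*)^{T+o(T)},\qquad q_*=\min_{j\ge2}\frac{\sum_{k<j}V_k^{*2}}{\sum_{k\le j}V_k^{*2}} .$$
For a uniform context the base is $3/4$ at every $K$. With only the short task and the target, it is $p(1/K)$, which is close to $1/2$ for large $K$.

**Correlated primitives.** Let rule $k$ be row $k$ of $\Sigma^{1/2}W$, where $\Sigma$ is a nonsingular correlation matrix. Then $A_k=e_ke_k^\top\Sigma^{1/2}$, and $q$ is the squared multiple correlation of rule $k$ with the rules already learned. It is optimal to teach the most predictable rule next.

For example, let $\Sigma_{kl}=r^{|k-l|}$ with $0<r<1$, let rule 1 be short, and let rule $K$ be the target. Walking along the chain gives base $p(r^2)$, while skipping the intermediate rules gives $p(r^{2K-2})$. Lee et al. anticipated that order would matter for correlated primitives. Here its effect is exponential in $T$.

**Trees.** Let the target be a depth-$d$ recursive majority of three, with primitives as leaves and one leaf available as a short task. One input of a majority gate has correlation $1/2$ with its output. Without intermediate tasks, $p_*=\frac12+2^{-d-1}$. If all subtrees are available, the greedy path climbs from that leaf to the root, and $p_*=3/4$ at every depth.

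## 5 Why Reward Makes Shaping Necessary

Curricula often help little in supervised learning (Wu et al., 2021). In our model, the type of feedback decides whether their effect can last.

**Theorem 4.** *Suppose the correct choices are revealed after every episode of the target. Consider any learner with any pre-training before episode 0, even one that knows $W_0$. Over the next $n$ episodes, its expected reward per episode exceeds that of the Bayes-optimal learner without pre-training by at most*
$$\sqrt{\frac{N}{2n}\Big(T\log2+\frac K2\log\frac1{1-e^{-2\gamma}}\Big)} .$$

*Proof.* We use the chain-rule argument of universal prediction (Merhav and Feder, 1998). By the Markov property, we may assume that pre-training reveals exactly $W_0$.

Let $d_j$ be the mutual information between $W_0$ and the labels of episode $j$, given its inputs and the earlier episodes. Each optimal learner plays its most probable label sequence. By Pinsker's inequality, their expected rewards in episode $j$ differ by at most $\sqrt{d_j/2}$.

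The sum of the $d_j$ is the information between $W_0$ and all labels, given the inputs. The first $N$ episodes contribute at most $NT\log2$. The later ones contribute at most $I(W_0;W_N)=-\frac{KN}2\log(1-e^{-2\gamma})$. Cauchy–Schwarz finishes the proof. ∎

With labels, the advantage of pre-training vanishes once $n\gg N$. With rewards, in the middle regime of Section 3.3, it is at least $0.9-e^{-\kappa T}$ for exponentially many episodes.

## 6 Discussion

In this model, shaping is necessary when a task is too poorly rewarded to be acquired but well enough rewarded to be maintained. The model predicts that a subject trained directly will plateau, while a shaped subject keeps performing in the identical environment.

Several questions remain. The threshold is sharp as $T\to\infty$, and we do not locate it at small $T$. The retention boundary is known only up to constants. Our successful learners know the contexts, although the impossibility results apply all the more when contexts are unknown. We do not model noise in the context weights, which is prominent in the simulations of Lee et al. Finally, the learner in Theorem 3 is not computationally efficient.

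## Appendix A. The Trap

In all appendices, $\nu>0$ denotes an error that can be made arbitrarily small after $T$ and $\gamma$ are fixed and before $N\to\infty$. We write $\Pi_U$ for projection onto a subspace $U\subseteq\mathbb R^{K\times N}$. A claim holds *w.o.p. on $E$* if the probability that $E$ occurs and the claim fails is exponentially small in $N$.

Gaussian concentration and a union bound give, w.o.p.,
$$\big|W_iW_j^\top/N-e^{-\gamma|i-j|/N}I\big|\le\nu\qquad\text{for all }0\le i,j\le e^{c'N}. \tag{3}$$
In particular, a teacher vector $w$ has norm within $\nu$ of $1$, and it moves by at most $\sqrt{2\gamma z}+\nu$ in $zN$ episodes.

### A.1 Policies are effectively low-dimensional

Let $x=(x_1,\dots,x_T)$ be an episode's inputs. Write $\mathbb E_U$ for conditional expectation given $(\Pi_Ux_t)_t$.

**Lemma 1.** *Let $\psi(x)$ be vector-valued with $\|\psi\|_2\le M$. Given a subspace $U_0$ and an integer $l$, there is $U\supseteq U_0$ with $\dim U\le\dim U_0+lM^2/\nu^2$ such that*
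$$|\mathbb E\langle\psi,\chi-\mathbb E_U\chi\rangle|\le\nu\|\chi\|_2$$
*whenever $\chi$ depends only on the projections onto $U+V$ for some $V$ with $\dim V\le l$.*

*Proof.* Start with $U=U_0$. While some such $V$ satisfies $\|\mathbb E_{U+V}\psi-\mathbb E_U\psi\|_2>\nu$, replace $U$ by $U+V$. Each replacement increases $\|\mathbb E_U\psi\|_2^2\le M^2$ by more than $\nu^2$. At termination, apply Cauchy–Schwarz to
$$\mathbb E\langle\psi,\chi-\mathbb E_U\chi\rangle=\mathbb E\langle\mathbb E_{U+V}\psi-\mathbb E_U\psi,\chi\rangle .$$
By continuity it suffices to try subspaces $V$ spanned by rational vectors, so $U$ can be chosen measurably. ∎

Take $\psi$ to be a policy's probability vector over $\{\pm1\}^T$, and $\chi$ the indicator vector of the correct sequence. Every policy, randomised or not, then has a subspace $U\supseteq U_0$, of dimension bounded independently of $N$, such that for all $w$,
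$$\text{reward probability}\le\mathbb E\max_y\mathbb E_U\chi_y+\nu=p\big(|\Pi_Uw|^2/|w|^2\big)^T+\nu. \tag{4}$$

### A.2 Set-up for Theorem 1(b)

Let $S$ be the subspace at which the greedy path meets its bottleneck. It resolves all short tasks but not the target, and every unresolved task has $\gamma_c(a\mid S)\le\Gamma$.

Let $q$ be the largest $q_a$ among unresolved tasks, and call the tasks attaining it *leading*. Put $p=p(q)$ and let $\sigma$ be the largest $\sigma_a$ among leading tasks. By Cauchy–Schwarz, any leading $a,b$ satisfy
$$\frac{J(q)\operatorname{tr}(D_aD_b)}{(1-q)p}\le\sigma. \tag{5}$$

Let $\delta$ be the minimiser in (1), and put $\pi_0=p(q+\delta)^T$. Then
$$cT^{-2}\le\delta\le CT^{-1},\qquad \pi_0\le Cp^T,\qquad \gamma\ge(1+\varepsilon)\frac{T\sigma\pi_0}{2\delta}.$$
Fix $\theta\in(0,1/4)$ with $(1+\theta)(1+2\theta)^2\le(1-4\theta)(1+\varepsilon)$, and set
$$\bar p=(1+2\theta)\pi_0,\qquad H=\lceil2N\log T/\gamma\rceil,\qquad \alpha=T^{-1/4},\qquad \eta=T^{-3/8}.$$

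Give the learner its random seed and the whole path $(PW_n)_n$ in advance. Let $\mathcal F_n$ consist of these and the inputs and rewards before episode $n$. The actions are now deterministic, and rewards on resolved tasks reveal nothing new. Let $r_j=1$ if episode $j$ is rewarded and its task is unresolved, and $r_j=0$ otherwise. Define the event
$$E_n=\Big\{\sum_{i\le j<l}r_j\le\bar p\,(l-i+\theta N/\gamma)\ \text{ for all }0\le i\le l\le n\Big\}.$$

On $E_n$, any window of $H$ episodes before $n$ contains at most
$$2\bar pH\le C\delta N\log T/T \tag{6}$$
such rewards. With $\rho_j=e^{-\gamma(n-j)/N}$, summation by parts also gives
$$T\sigma\sum_{j<n}r_j\rho_j^2\le T\sigma\,\bar p\,(1+2\theta)\frac N{2\gamma}\le\frac{1-4\theta}{1+\theta}\,\delta N. \tag{7}$$

Fix $n$ and a leading task $b$. Introduce the noisy copy
$$Y=BW_n+(I-BB^\top)^{1/2}Z,\qquad B=\sqrt\alpha\,A_bP^\perp,$$
where $Z$ is an independent standard Gaussian matrix. Then $Y$ is standard Gaussian. For $j\le n$, the residual $R_j=P^\perp W_j-\rho_jB^\top Y$ is independent of $Y$. Let $\mathcal G_j$ be generated by $\mathcal F_j$ and $Y$.

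### A.3 A coarse bound on overlap

**Lemma 2.** *Let $j\le n$ and $|A|\le1$. Let $U$ be $\mathcal G_j$-measurable, with dimension bounded independently of $N$. Then w.o.p. on $E_j$,*
$$|\Pi_UAR_j|\le\eta\sqrt N .$$
*If $U$ is $\mathcal F_j$-measurable, the same holds with $P^\perp W_j$ in place of $R_j$.*

*Proof.* Condition on the seed, the path $PW$, all inputs, $Y$, and $(W_i)_{i\le j-H}$. Now $U$ is a function of $r_{j-H},\dots,r_{j-1}$. By (6) and $\bar p\ge2^{-T}$, on $E_j$ it takes at most
$$\exp\big(2\bar pH\log(e/2\bar p)\big)\le\exp(CN\log T/T)$$
values.

Conditionally, $R_j$ is Gaussian with covariance at most $I$. Its conditional mean depends only on $(P^\perp W_{j-H},Y)$. This pair has covariance at least $I/2$ on its support, and its cross-covariance with $R_j$ has operator norm at most $2T^{-2}$. So the conditional mean has norm at most $CT^{-2}\sqrt N$ w.o.p.

For each possible $U$, the centred part of $\Pi_UAR_j$ exceeds $\eta\sqrt N/2$ in norm with probability at most $2^{\dim U/2}e^{-\eta^2N/16}$. Since $\eta^2\gg\log T/T$, a union bound proves the first claim. The second is the same argument with $B=0$. ∎

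### A.4 The information in one episode

Suppose episode $j<n$ presents an unresolved task $a$, and let $f(x)$ be the sequence played. Write its teacher vector as
$$w=k+v+A_aR_j/\sqrt N,\qquad k=A_aPW_j/\sqrt N,\qquad v=\rho_jA_aB^\top Y/\sqrt N .$$
Define
$$L(x)=\mathbb P(r_j=1\mid\mathcal G_j,x),\qquad L_0(x)=\prod_{t=1}^T\Phi\big(s_a|\langle k,x_t\rangle|/|k|\big),$$
with $L_0=2^{-T}$ if $q_a=0$. Then $2^{-T}\le L_0\le1$ and $\mathbb E_xL_0=p(q_a)^T\le p^T$.

**Lemma 3.** *W.o.p. on $E_j$,*
$$I_j:=\mathbb E_x\big[L^{1+\theta}L_0^{-\theta}\big]\le2p^Te^{\Lambda_j},\qquad \Lambda_j=T\Big(\frac{\theta(1+\theta)}2\alpha\sigma\rho_j^2+C\eta\Big).$$

*Proof.* Let $e_f$ be the indicator vector of $f(x)$. Apply Lemma 1 to $e_f$ to get an $\mathcal F_j$-measurable $U_1\ni k$. Apply it to the bounded function $(L/L_0)^\theta e_f$ to get a $\mathcal G_j$-measurable $U_2\supseteq U_1+\operatorname{span}(v)$.

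Put $\beta=\rho_j^2\alpha\operatorname{tr}(D_aD_b)\le\alpha(1-q_a)$. Gaussian concentration and Lemma 2 show that, w.o.p. on $E_j$,
$$|k|=\sqrt{q_a}+O(\eta),\qquad |v|=\sqrt\beta+O(\eta),\qquad |\Pi_{U_1}v|\le2\eta .$$
Call $w$ *typical* if $|\Pi_{U_2}(w-k-v)|\le\eta$ and $\big||w|-1\big|\le\eta$. By Lemma 2 and Markov's inequality, w.o.p. on $E_j$ the conditional probability of an atypical $w$, given $\mathcal G_j$, is at most $\nu$.

*Step 1: removing the posterior.* Let
$$L_w(y,x)=\prod_t\Phi\big(y_t\langle\Pi_{U_2}w,x_t\rangle/|\Pi_{U_2}^\perp w|\big)$$
be the probability that $y$ is correct for teacher $w$, given the projections onto $U_2$. We have $I_j=\mathbb E[r_j(L/L_0)^\theta\mid\mathcal G_j]$, so the choice of $U_2$ gives
$$I_j\le\sup_{w\text{ typical}}\mathbb E_x\big[L_w(f,x)(L/L_0)^\theta\big]+\nu .$$
Young's inequality gives $(1+\theta)L_w(L/L_0)^\theta\le L_w^{1+\theta}L_0^{-\theta}+\theta L^{1+\theta}L_0^{-\theta}$. Rearranging,
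$$I_j\le\sup_{w\text{ typical}}\mathbb E_x\big[L_w(f,x)^{1+\theta}L_0^{-\theta}\big]+\nu .$$

*Step 2: removing the policy.* The bounded vector $\chi_y=L_w(y,x)^{1+\theta}L_0^{-\theta}$ depends only on the projections onto $U_1+\operatorname{span}(\Pi_{U_2}w)$. By the choice of $U_1$, the last expectation is at most $\mathbb E\max_y\mathbb E_{U_1}\chi_y+\nu$. The first term factorises over steps, so it equals $m^T$, where $m$ is the corresponding one-step quantity.

For typical $w$,
$$|\Pi_{U_1}w-k|=O(\eta),\quad |(\Pi_{U_2}-\Pi_{U_1})w|=\sqrt\beta+O(\eta),\quad |\Pi_{U_2}^\perp w|^2=1-q_a-\beta+O(\eta).$$
The function $\Phi^{1+\theta}$ is increasing and Lipschitz. Hence $m=\mathbb E[X^{1+\theta}X_0^{-\theta}]+O(\eta)$, where, for independent standard Gaussians $g,g'$,
$$X=\Phi\Big(\frac{\sqrt{q_a}\,|g|+\sqrt\beta\,g'}{\sqrt{1-q_a-\beta}}\Big),\qquad X_0=\mathbb E[X\mid g]=\Phi(s_a|g|)\ge\tfrac12 .$$

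*Step 3: expansion.* In $L^3$,
$$X-X_0=\sqrt{\beta/(1-q_a)}\;\varphi(s_ag)\,g'+O(\beta).$$
For $u\ge-1$ we have $(1+u)^{1+\theta}\le1+(1+\theta)u+\frac{\theta(1+\theta)}2u^2+C|u|^3$. Take $u=X/X_0-1$, whose conditional mean is zero. Since $\beta^{3/2}\le\eta$,
$$m\le p(q_a)+\frac{\theta(1+\theta)}2\,\frac{\beta J(q_a)}{1-q_a}+C\eta .$$
For leading $a$, (5) gives $m^T\le p^Te^{\Lambda_j}$. For any other $a$, we have $m\le p(q_a)+O(\alpha)\le p$. Taking $\nu$ small proves the lemma. ∎

### A.5 The sharp bound on overlap

**Lemma 4.** *Let $U$ be $\mathcal F_n$-measurable, with dimension bounded independently of $N$. For every leading $b$, w.o.p. on $E_n$,*
$$|\Pi_UA_bP^\perp W_n|^2\le(1-\theta)\delta N .$$

*Proof.* Let $\mathbb P$ be the true law of $Y$ and the history. Define a second law $\mathbb Q$, under which $Y$ is a standard Gaussian independent of the history. Under $\mathbb Q$, the history has its true law before episode $n-H$. From then on, rewards on unresolved tasks are drawn with probability $L_0(x)/2$.

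Then $d\mathbb P/d\mathbb Q=\ell_*\prod_j\ell_j$, with the product over episodes $\max(0,n-H)\le j<n$. The factor $\ell_j$ equals $1$ on resolved tasks. On unresolved tasks it equals $2L/L_0$ after a reward and $(1-L)/(1-L_0/2)$ after a failure.

The factor $\ell_*$ accounts for the earlier history, which depends on $Y$ only through $P^\perp W_{n-H}$. The canonical correlations of these two Gaussian matrices are at most $T^{-2}$. Data processing for the $\chi^2$ divergence therefore gives
$$\mathbb E_{\mathbb P}\,\ell_*\le(1-T^{-4})^{-KN}.$$

Whenever the bound of Lemma 3 holds,
$$\mathbb E_{\mathbb P}\big[\ell_j^\theta e^{-r_j\Lambda_j}\mid\mathcal G_j\big]\le2^\theta I_je^{-\Lambda_j}+\mathbb E_x(1+L_0)\le e^{5p^T}.$$
So the product of the factors $\ell_j^\theta e^{-r_j\Lambda_j-5p^T}$, stopped just before that bound first fails, is a supermartingale. By Lemma 3 and Markov's inequality, w.o.p. on $E_n$,
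$$\theta\log\frac{d\mathbb P}{d\mathbb Q}\le\sum_jr_j\Lambda_j+5Hp^T+CT^{-4}N .$$

By (7), the main part of the sum is at most $\theta(1-4\theta)\alpha\delta N/2$. By (6), all remaining terms total at most
$$CN\big(\eta\delta\log T+\delta\log T/T+T^{-4}\big)=o(\alpha\delta)N\qquad(T\to\infty).$$
Thus, for large $T$, w.o.p. on $E_n$ we have $\log(d\mathbb P/d\mathbb Q)\le(1-3\theta)\alpha\delta N/2$.

Under $\mathbb Q$, the variable $|\Pi_UY|^2$ is chi-squared with boundedly many degrees of freedom. It exceeds $(1-2\theta)\alpha\delta N$ with probability at most $\exp(-(1-2\theta)\alpha\delta N/2+o(N))$. Changing measure shows that, w.o.p. on $E_n$ under $\mathbb P$,
$$|\Pi_UY|^2\le(1-2\theta)\alpha\delta N .$$
Finally, $Z$ is independent of $U$, so its contribution to $\Pi_UY$ has norm at most $\nu\sqrt N$ w.o.p. The claim follows from the definition of $Y$. ∎

### A.6 Proof of Theorem 1(b)

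Take an unresolved task $a$ and any $\mathcal F_n$-measurable policy for it. Apply (4) with $U\ni k=A_aPW_n/\sqrt N$. By (3),
$$|\Pi_Uw|^2/|w|^2\le q_a+|\Pi_UA_aP^\perp W_n|^2/N+\nu .$$
W.o.p. on $E_n$, this is at most $q+\delta$. For leading tasks this follows from Lemma 4, and for the others from Lemma 2. Hence
$$\text{w.o.p. on }E_n,\quad\text{every unresolved task has reward probability at most }(1+\theta)\pi_0. \tag{8}$$
All estimates are uniform in $n$ and in the learner.

Let $r_j'=r_j$ if the bound in (8) holds for the policy played at episode $j$, and let $r'_j=0$ otherwise. Given the past and the teacher path, $r_j'$ has mean at most $(1+\theta)\pi_0$. By the Azuma–Hoeffding inequality, for every $i<l$,
$$\mathbb P\Big(\sum_{i\le j<l}r_j'>\bar p\,(l-i+\theta N/\gamma)\Big)\le\exp(-8\theta^2\pi_0\bar pN/\gamma).$$

Take a union bound over these events and the failures of (8), for indices up to $e^{c'N}$ with $c'$ small. Outside this union, $E_n$ implies $r_j'=r_j$ for all $j\le n$, which implies $E_{n+1}$. Since $E_0$ holds, every $E_n$ holds by induction.

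The target is unresolved, so (8) bounds its reward probability by $Cp^T\le e^{-\kappa T}$ throughout. ∎

### A.7 Proof of Theorem 2(b)

Condition on the seed, the inputs and $(W_i)_{i\le n-N}$. The subspace $U$ in (4) now takes at most $2^N$ values.

The matrix $A$ has a singular value of at least $K^{-1/2}$. So for each possible $U$, the Gaussian vector $\Pi_U^\perp w$ has at least $N-\dim U$ covariance eigenvalues of size at least $(1-e^{-2\gamma})/(KN)$. Anderson's inequality and the bound $\mathbb P(\chi_m^2\le tm)\le(et)^{m/2}$ give, for a small $c$ depending on $K$,
$$\mathbb P\Big(|\Pi_U^\perp w|\le c\sqrt{\min(\gamma,1)}\Big)\le3^{-N}.$$
Take a union bound over $U$ and $n$, and apply (4). ∎

## Appendix B. A Learner That Attains the Threshold

### B.1 Hebbian averages

Fix a unit vector $u$, a subspace $U\ni u$ of dimension at most two, and a weight $\omega(x)\in[0,1]$ depending only on $\Pi_Ux$. The learner plays $y=\operatorname{sign}\langle u,x\rangle$ in episodes of length $\ell$. It collects the first $M=\lceil\mu N\rceil$ steps from rewarded episodes and forms
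$$G=\frac1M\sum_{i=1}^M\omega(x_i)\,y_i\,\Pi_U^\perp x_i .$$
For a teacher $w$ at angle $\vartheta$ from $u$, define
$$m_1(w)=\frac{\mathbb E\big[\omega\,\varphi(\langle\Pi_Uw,x\rangle/|\Pi_U^\perp w|)\big]}{1-\vartheta/\pi}\,\frac{\Pi_U^\perp w}{|\Pi_U^\perp w|},\qquad m_2(w)=\mathbb E[\omega^2\mid y\text{ correct}].$$

**Lemma 5.** *Condition on the past and the teacher path, and suppose $\vartheta\le2\pi/3$ during collection. W.o.p.,*
$$\big|G-\bar m_1-\sqrt{\bar m_2/M}\,Z\big|\le\nu .$$
*Here bars denote averages over the collected steps, and $Z$ is a standard Gaussian matrix independent of the past and the teacher path. If the reward probability is always at least $\pi_{\min}$, collection takes at most $(1+\nu)M/(\ell\pi_{\min})$ episodes w.o.p.*

*Proof.* The bound on time is Chernoff's inequality. Given which episodes are rewarded, the collected steps are independent, each conditioned on a correct choice.

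Write $\Pi_U^\perp x=\xi e+x'$, where $e$ is the unit vector along $\Pi_U^\perp w$ and $x'\perp e$. Given $\Pi_Ux$, a correct choice means $y\xi>-y\langle\Pi_Uw,x\rangle/|\Pi_U^\perp w|$. Hence $\omega y\xi e$ has conditional mean $m_1(w)$.

The vector $x'$ is Gaussian and independent of $(\Pi_Ux,\xi)$. Add and subtract at most three independent Gaussian coordinates to complete it to a standard Gaussian matrix. Then $G$ equals $M^{-1}(\sum_i\omega(x_i)^2)^{1/2}Z$ plus an average of independent vectors with means $m_1$ and uniformly sub-Gaussian norms.

In any Hilbert space, such an average is within $\nu$ of its mean except with probability exponentially small in $M$ (Pinelis and Sakhanenko, 1986). Hoeffding's inequality handles $\sum_i\omega(x_i)^2$. ∎

**Refinement.** Take $U=\operatorname{span}(u)$ and $\omega=1$. Then $m_1(w)$ points along $\Pi_U^\perp w$ and has length
$$\frac{\sin\vartheta}{\sqrt{2\pi}\,(1-\vartheta/\pi)} .$$
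This length has positive derivative on $[0,2\pi/3]$. So $m_1$ is bi-Lipschitz on that spherical cap, with dimension-free constants.

Project $G$ onto the image of the cap and invert $m_1$. W.o.p. this recovers $w$ with error $O(\mu^{-1/2}+\zeta)$, where $\zeta$ bounds the teacher's movement during collection. The error bound does not depend on the accuracy of $u$.

### B.2 Tracking and proof of Theorem 2(a)

Let $\vartheta_0\le0.1$ be a small constant. Suppose a round at episode length $\ell$ starts with angle at most $\vartheta_0/\ell$. Use
$$U=\operatorname{span}(u),\qquad \omega=e^{-\ell^2\langle u,x\rangle^2/2},\qquad \mu=C_1\ell,$$
and let the round last $2C_1N$ episodes.

If $\gamma\le c_1/\ell^2$ with $c_1$ small, the angle stays below $2\vartheta_0/\ell$. The reward probability is then at least $1-\vartheta_0$, so collection finishes in time. With $\hat w=w/|w|$, Gaussian integration gives
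$$\sqrt{2\pi}\,m_1(w)=\frac{\Pi_U^\perp\hat w}{(1-\vartheta/\pi)\sqrt{1+\ell^2\sin^2\vartheta}},\qquad m_2(w)\le\frac2\ell .$$
By Lemma 5, at the end of the round,
$$|u+\sqrt{2\pi}\,G-\hat w|\le C\Big(\frac{\vartheta_0^2}\ell+\frac1{\ell\sqrt{C_1}}+\sqrt{\gamma C_1}\Big).$$
Choose $\vartheta_0$ small, then $C_1$ large, then $c_1$ small. The normalised vector $u+\sqrt{2\pi}\,G$ then has angle at most $\vartheta_0/(2\ell)$.

To start, run refinement at length one with a fixed $u$ and a large constant $\mu$. A fixed $u$ is w.o.p. almost orthogonal to the teacher, so this reaches angle $\vartheta_0$ when $c_1$ is small. Run one round at each length $1,2,4,\dots$, and then repeat rounds at length $T$. A union bound covers $e^{c'N}$ rounds. ∎

### B.3 Proof of Theorem 1(a)

First learn the short tasks by refinement with $\mu=T^{10}$. Now consider a stage of the path, with task $A$, known subspace $S$ and critical drift $\gamma_c\ge\Gamma'$. We use the notation of Section 3.1, with $p=p(q)$ and $J=J(q)$.

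**Rehearsal.** Divide the stage into blocks of $\Delta N$ episodes, where $\Delta=T^{-10}/\gamma_c$. By (2), $\Delta$ is exponentially large in $T$. By (3), teachers move by $O(T^{-5})$ in a block.

Begin each block by refining every previously learned task with $\mu=T^{10}$. Their reward probabilities exceed $1/2$, so this takes a vanishing fraction of the block and keeps all their errors $O(T^{-5})$.

The rows of $AP$ lie in $S$. Hence $k=APW/\sqrt N$ is a fixed linear function of the earlier teachers, and the learner has an estimate $\hat k$ with error $O(T^{-5})$. If $q=0$, put $\hat k=k=0$.

**Schedule.** Let $\rho=e^{-\gamma\Delta}$ and $\delta_0=0$. Define
$$\mu_i=\min\Big\{(1-\tfrac\varepsilon4)\,\Delta T\,p\big(q+(1-\tfrac\varepsilon4)\delta_i\big)^T,\ \frac{T^{-1/2}}\sigma\Big\},\qquad \delta_{i+1}=\rho^2\delta_i+\sigma\mu_i .$$
Stop at the first $i_*$ with $\delta_{i_*}\ge T^{-1/2}$. If the second term attains the minimum, the schedule stops at the next index.

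Otherwise (1) gives $\sigma\mu_i\ge(1-\varepsilon/2)\,2\gamma_c\Delta\delta_i$, whereas $(1-\rho^2)\delta_i\le(1-\varepsilon)\,2\gamma_c\Delta\delta_i$. Thus
$$\delta_{i+1}\ge(1+\varepsilon T^{-10})\,\delta_i .$$
Also $\delta_1\ge cT^{-12}$ by (2). So $i_*=O(T^{10}\log T)$, and the stage takes $O(N\log T/\gamma_c)$ episodes. Moreover $\delta_i\le2T^{-1/2}$, and $\mu_i$ is nondecreasing.

Writing $(\mu_l)$ as a sum of increasing step sequences gives
$$\sum_{l<i}\rho^{i-1-l}\mu_l\le2\sum_{l<i}\rho^{2(i-1-l)}\mu_l=\frac{2\delta_i}\sigma. \tag{9}$$

**Learning rule.** Put $v_0=0$. In block $i$, use Lemma 5 with $\mu=\mu_i$ and
$$u\propto\hat k+v_i,\qquad U=\operatorname{span}(\hat k,v_i),\qquad \omega=\frac\varphi\Phi\Big(\frac{s|\langle\hat k,x\rangle|}{|\hat k|}\Big).$$
If $q=0$, take $\omega=\sqrt{2/\pi}$, and in block $0$ use a fixed unit vector $u$ and its span. Update
$$v_{i+1}=\rho v_i+\frac{\mu_i}{\sqrt{1-q}}\,\bar AG_i,\qquad \bar A=AP^\perp A^\top .$$

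**Analysis.** Let $k_i$ and $z_i$ be the values of $APW/\sqrt N$ and $AP^\perp W/\sqrt N$ at the start of block $i$. We prove by induction that, w.o.p.,
$$\langle z_i,v_i\rangle=\delta_i+O(T^{-1/4}\delta_i),\qquad |v_i|^2=\delta_i+O(T^{-1/4}\delta_i),\qquad \langle k_i,v_i\rangle=O(T^{-1/4}\delta_i). \tag{10}$$
The case $i=0$ is trivial.

Given (10), the squared cosine between $k_i+v_i$ and $k_i+z_i$ is $q+\delta_i+O(T^{-1/4}\delta_i)$, up to $\nu$. When $q=i=0$, the fixed vector $u$ has cosine within $\nu$ of zero. Using $\hat k$ and allowing for drift changes the angle by $O(T^{-5})$. So throughout block $i$ the reward probability is at least
$$(1-O(T^{-4}))\;p\big(q+(1-\tfrac\varepsilon4)\delta_i\big)^T, \tag{11}$$
and collection finishes within the block.

The next estimate needs only that the errors in (10) are at most $\delta_i/2$, so its constants do not accumulate over blocks. Under this condition, the direction of $v_i$ has inner product $O(\sqrt{\delta_i}+T^{-5})=O(T^{-1/4})$ with both $\hat k$ and $w$. Hence $\Pi_Uw=k_i+O(T^{-1/4})$, and for $q>0$ also $u=\hat k/|\hat k|+O(T^{-1/4})$. Substituting into the definitions gives
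$$m_1(w)=\frac Jp\,\frac{z_i}{\sqrt{1-q}}+O(T^{-1/4}),\qquad m_2(w)=\frac Jp+O(T^{-1/4}).$$
Lemma 5 therefore yields
$$\mu_iG_i=\frac Jp\,\mu_i\Big(\frac{z_i}{\sqrt{1-q}}+e_i\Big)+\big(1+O(T^{-1/4})\big)\sqrt{\frac{J\mu_i}{pN}}\;Z_i,\qquad |e_i|=O(T^{-1/4}). \tag{12}$$

The $Z_l$ are independent of each other and of the teacher. W.o.p., up to errors $\nu$, the following identities hold for $l\le i$:
$$\langle z_i,\bar Az_l\rangle=\rho^{i-l}\operatorname{tr}D^2,\qquad \langle k_i,\bar Az_l\rangle=0,\qquad \langle\bar AZ_l,\bar AZ_{l'}\rangle/N=\mathbf 1_{l=l'}\operatorname{tr}D^2 .$$
Likewise, $\bar AZ_l/\sqrt N$ is orthogonal to $k_i$ and $z_i$ up to $\nu$.

Insert (12) into $v_i=(1-q)^{-1/2}\sum_{l<i}\rho^{i-1-l}\mu_l\bar AG_l$. The contributions are as follows.

- The $z_l$ terms contribute $\rho\delta_i$ to $\langle z_i,v_i\rangle$ and nothing to $\langle k_i,v_i\rangle$. Their sum has norm $O(\delta_i)$ by (9).
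- The $e_l$ terms have total norm $O(T^{-1/4}\delta_i)$ by (9).
- The $Z_l$ terms have total squared norm $\delta_i(1+O(T^{-1/4}))$ and contribute nothing to either inner product.

Since $\rho=1-O(T^{-10})$ and $\sqrt{\delta_i}=O(T^{-1/4})$, this proves (10) at index $i$ from the earlier indices.

**Completion.** In block $i_*$, (11) is at least $\frac12p^Te^{c\sqrt T}$, while $\gamma_c\le CT^3p^T$. Refinement with $\mu=T^{10}$ therefore fits inside this block and learns the new task to accuracy $O(T^{-5})$.

After the last stage, the target's teacher is a fixed linear function of the learned teachers, so it too is known to accuracy $O(T^{-5})$. Since $\gamma\le c_1/T^2$, the tracking rounds of B.2 maintain it using only the target. ∎

## Appendix C. Proof of Theorem 3

We use one standard Gaussian fact. Let $h,h'$ be standard Gaussian matrices whose rows have cross-covariance $O$. Conditioning a function of $h$ on $h'$, and then again on $h$, applies the Mehler operator of $OO^\top$. This operator acts on Hermite expansions by tensor powers of $OO^\top$. It is strongly continuous in $O$, and its powers converge to conditioning on the projection of $h$ onto the fixed space of $OO^\top$.

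The same expansion shows that alternately conditioning on two subspaces converges to conditioning on their intersection. The subspaces resolving $a$ are therefore closed under intersection, and a smallest one, $S_a$, exists. We may assume that $\varepsilon$ is small.

**Impossibility.** Let $S$ be the greedy bottleneck. Use the definitions of $E_n$ and $\bar p$ in A.2, with $\theta=1/8$ and $\pi_0=(p_*+\varepsilon/2)^T$. The second part of Lemma 2 needs only $2^{-T}\le\bar p\le1/4$ and $\bar p/\gamma\le C/T^2$, so it still applies.

Apply Lemma 1 to the policy with $l=K^2$. Let $U_0$ be spanned by the matrices $e_is^\top W_n$ with $s\in S$. Given $\Pi_Ux$, the matrix $hP$ is known. By Lemma 2 and (3), w.o.p. on $E_n$ the matrix $hP^\perp$ is conditionally Gaussian, with covariance $I+O(\eta)$ on its support and mean of $L^2$ norm $O(\eta)$.

Replacing $hP^\perp$ by an independent standard Gaussian thus costs $O(\eta)$ in total variation. The law of $hP$ is within $\nu$ of standard. As in (4), every unresolved task has reward probability at most
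$$(p_a(S)+O(\eta))^T+\nu\le\pi_0 .$$
This is (8), and the induction in A.6 finishes the proof.

**Learning a task that gives rewards.** In each episode, let the learner select a one-step rule and flip each of its choices independently with probability $T^{-2}$. Suppose the reward probability is at least $\pi_{\min}$. In $O(T^{20}N/\pi_{\min})$ episodes, the learner collects $T^{20}N$ correctly labelled steps. Given the selected rules and the rewards, these steps are independent. Each has input density between $T^{-2}$ and $T^2$ relative to the Gaussian.

Suppose that $W/\sqrt N$ moves by at most $T^{-20}$ meanwhile. Take a $T^{-20}\sqrt N$-net of the ball of radius $2\sqrt{KN}$, of size $e^{O(N\log T)}$. Choose the net point $W'$ with the fewest errors.

The net point nearest the teacher errs with probability $O(T^{-18})$ on each collected step. By Hoeffding's inequality, w.o.p. all empirical error rates are within $T^{-9}$ of their means. So $W'$ disagrees with the teacher on a set of Gaussian measure $O(T^{-7})$.

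Playing $W'$ with the flips gives reward probability $1-O(1/T)$. Since $\gamma$ is exponentially small in $T$, repeating this procedure maintains the task for $e^{c'N}$ episodes.

**Transferring what was learned.** We claim that, as the disagreement on task $a$ tends to zero, $s^\top W$ comes within $o(\sqrt N)$ of the row span of $W'$ for every unit $s\in S_a$.

Choose $W''$ with orthogonal rows of norm $\sqrt N$ whose span contains the rows of $W'$. By (3), we may treat the rows of $W$ as orthogonal with the same norm. Put $O=WW''^\top/N$. Then $\Psi_a(h)$ is almost determined by $xW''^\top/\sqrt N$.

At any limit point of $O$ it is exactly determined, so it is fixed by the Mehler operator of $OO^\top$ and all its powers. Hence $S_a$ lies in the fixed space of $OO^\top$, that is, $|O^\top s|=|s|$ on $S_a$. Compactness proves the claim for the span of $W''$. If $W'$ has deficient rank, the extra rows of $W''$ can be chosen orthogonal to $W$, which gives the claim as stated.

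**Following the path.** Short tasks give reward probability $1/2$ by guessing, so they can be learned first. At a later stage with known subspace $S$, the rows of $PW$ lie close to a known space of bounded dimension, by the claim.

For any fixed tolerance and large $T$, the learner can therefore list a number of candidates, bounded independently of $T$ and $N$, one of which approximates $PW/\sqrt N$ within that tolerance. Choose a rule based on $hP$ whose decision regions are finite unions of boxes and whose accuracy is at least $p_a(S)-\varepsilon/8$. With the good candidate and the flips, its accuracy is at least $p_a(S)-\varepsilon/3$.

Selecting a random candidate in each episode gives reward probability at least $c(p_*-\varepsilon/3)^T$, so the next task can be learned. Once the target is resolved, the same argument applies to it with $p_a(S)=1$.

The whole curriculum takes $O\big(T^{20}N(p_*-\varepsilon/3)^{-T}\big)$ episodes. Since $\gamma\le(p_*-\varepsilon)^T$, the teacher's movement over this period is exponentially small in $T$, as the learning step required. ∎
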